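# Running charge fixes what a squeezed-light reservoir can compute: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soh's charge-sector reachability theorem describes what a polynomial readout can obtain from a lossy squeezer whose pump phase carries the data. It has three clauses: exact reach, universality, and an explicit gap. We derive all three from one path expansion, with no weak-squeezing limit, deconvolution or interpolation. Averaging the mask over cube roots of unity isolates each character, and the maximum principle gives the gap. The proof works at every stable squeeze strength and raises the gap to $\sin^{2D+1}(\beta s_{\max}/2)$. The original statement needs a correction: with admissible patterns defined by the three kernel laws alone, the exact-reach equality is false at every order $D\ge1$. It holds once the running charge of each block is confined to $\{-1,0,1\}$, and no larger index set is possible.

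## I. Introduction

A reservoir computer passes an input history through fixed dynamics and fits a readout to the response. Its universality is usually proved with the Stone–Weierstrass theorem, following Boyd and Chua [1]. This has been done for state-affine systems [2] and for Gaussian optical reservoirs [3]. A finer question asks which functions a readout of given order can reach. For quantum models with phase encoding, the natural answer is a set of Fourier frequencies [4].

Pump-phase encoding has been demonstrated by Paparelle *et al.* [5], and Soh [6] studied the finer question for a single squeezing loop. Later work treats path expansions in passive optical networks [7] and capacities of state-affine reservoirs [8]. We know of no proof of Soh's theorem other than the original. That proof grades a Dyson series by the input coupling, inverts its leading filter, sweeps the mask along a base-five code, and estimates the remainders as the squeezing tends to zero. A separate interpolation argument supplies the gap.

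Here is the shorter route in outline. The loop has three channels, and a path through them leaves its increments in the exponent of the pump phases. Partial sums recover the path from the exponent, so different paths cannot cancel. Changing the mask translates the phases, and an average of translates isolates any one term. This gives exact reach and universality together. On a step input, the error in approximating a forbidden character becomes a monic polynomial on a circular arc, and such a polynomial cannot be small.

The ingredients have earlier sources. The path picture, the use of mask shifts, and the restriction to a one-parameter family of inputs are all in Ref. [6]. Isolating a character by averaging translates is classical [9], and is familiar for quantum circuits [10]. The polynomial bound is Szegő's inequality for an arc [11,12], which we reprove. Our contribution is to organize the argument around the running charge. This removes the perturbation theory and identifies the correct index set.

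## II. Results

### A. The reduced machine

We use the model of Ref. [6]. Inputs $s=(s_t)_{t\le0}$ lie in $\mathcal U=[-s_{\max},s_{\max}]^{\mathbb Z_{\le0}}$, which is compact in the product topology. The fading-memory functionals form $C(\mathcal U)$, with the supremum norm.

Fix a transmission $0<\eta<1$ and an encoding gain $\beta$ with
$$0<a:=\beta s_{\max}<\pi .$$
A *setting* consists of a real mask $\varphi=(\varphi_t)_{t\le0}$ and a squeeze strength $r>0$ obeying the guard $\bar\rho:=\eta e^{2r}<1$. The pump phase is $\theta_t=\varphi_t+\beta s_t$.

The state is $v_t=(m_t,\bar m_t,J_t)^\top$, where $m=\langle\hat a^2\rangle$ and $J=\langle\hat a^\dagger\hat a\rangle+\frac12$. With $b=(1-\eta)/2$, it is the bounded solution of
$$
v_t=T(\theta_t)v_{t-1}+\begin{pmatrix}0\\0\\b\end{pmatrix},\qquad
T(\theta)=\eta\begin{pmatrix}
\cosh^2r&e^{2i\theta}\sinh^2r&-e^{i\theta}\sinh2r\\
e^{-2i\theta}\sinh^2r&\cosh^2r&-e^{-i\theta}\sinh2r\\
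-\frac12e^{-i\theta}\sinh2r&-\frac12e^{i\theta}\sinh2r&\cosh2r
\end{pmatrix}.\tag{1}
$$

The *features* are the functions $m_t$ and $\bar m_t$. An *order-$D$ readout* is a complex polynomial of degree at most $D$ in finitely many features, which may come from different settings. The class $\mathcal A_D$ is the uniform closure of these readouts. The subclass $\mathcal A_D(r)$ allows any masks but only the strength $r$.

### B. Exact reachability: the running charge

A *pattern* is a finitely supported integer sequence $n=(n_t)_{t\le0}$. Its character, running charge and charge are
$$E_n(s)=e^{i\beta\,n\cdot s},\qquad h_t(n)=\sum_{u\le t}n_u,\qquad q(n)=h_0(n).$$
Let $\mathcal V_q$ be the closed span of the characters of charge $q$. The set of *walks* is
$$\mathcal W=\{n:\ q(n)=1\ \text{ and }\ |h_t(n)|\le1\text{ for all }t\}.$$

#### 1. The structure lemma

**Lemma 1 (Structure of the features).** *Fix $r$ obeying the guard.*

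**(a) Expansion.** *There are coefficients $c_t(n)$, independent of $s$ and $\varphi$, such that*
$$m_t=\sum_{n\in\mathcal W}c_t(n)\,e^{in\cdot\varphi}E_n,\qquad\sum_{n\in\mathcal W}|c_t(n)|<\infty.\tag{2}$$
*Moreover, $c_0(n)\ne0$ for every walk $n$.*

**(b) Extraction.** *For every walk $n$, we have $E_n\in\mathcal A_1(r)$.*

#### 2. Main theorem

Let $\mathfrak N_D$ be the set of sums of at most $D$ elements of $\mathcal W\cup(-\mathcal W)$, including the empty sum.

**Theorem 1 (Charge-sector reachability).** *Let $D\ge0$, and let $r>0$ obey the guard.*

**(I) Exact reach.**
$$\mathcal A_D=\mathcal A_D(r)=\overline{\operatorname{span}}\{E_n:n\in\mathfrak N_D\}\ \subsetneq\ \overline{\operatorname{span}}\bigcup_{|q|\le D}\mathcal V_q .$$

**(II) Universality.** *The union $\bigcup_D\mathcal A_D(r)$ is dense in $C(\mathcal U)$.*

**(III) Explicit gap.** *If $h_t(n)=D+1$ for some $t$, and in particular if $q(n)=D+1$, then*
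$$\operatorname{dist}_\infty(E_n,\mathcal A_D)\ \ge\ \sin^{2D+1}\frac a2\ >\ \delta(D,a):=\prod_{j=1}^{2D+1}\sin\frac{ja}{4(2D+1)}\ >\ 0.\tag{3}$$

Here $\delta(D,a)$ is the gap of Ref. [6]. Since (I) and (II) hold at each $r$, they also hold along the families $r\to0$ used there. The complete proof is in Sec. S1.

#### 3. The printed statement and the fixed-setting residuals

Three further statements complete the comparison with Ref. [6]. They are proved in Sec. S2, and Theorem 1 does not depend on them.

Reference [6] calls a pattern admissible if it obeys three kernel laws: its charge is $1$, its latest nonzero entry is $1$ or $2$, and all its entries have modulus at most $2$. Write $\mathfrak N_D^{\rm law}$ for the sums of at most $D$ such patterns or their negatives. Every walk obeys the three laws, so Theorem 1 implies the upper inclusion as printed there. The reverse inclusion fails.

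**Proposition 1 (The correction is forced).** *For each $D\ge1$, some $n\in\mathfrak N_D^{\rm law}$ satisfies $\operatorname{dist}_\infty(E_n,\mathcal A_D)\ge\sin^{2D+1}(a/2)$. In general, $E_n\in\mathcal A_D$ if and only if $n\in\mathfrak N_D$.*

The faulty step is in Theorem S1 of Ref. [6], which divides by the walk coefficient of an admissible pattern. A pattern such as $(2,-2,1)$, written in time order, obeys the three laws but has no walk.

The original theorem also refers to residuals at a fixed setting. Put
$$J_{\rm ss}=\frac b{1-\eta\cosh2r},\qquad\lambda=\frac{\eta\sinh2r}{1-\eta\cosh2r}.$$
The guard gives $0<\lambda<1$, and $\lambda=O(r)$ as $r\to0$.

**Proposition 2 (Residuals).**

*(i) Let $n$ be a walk supported in the last $L$ slots. A linear readout on $3^L$ masks approximates $E_n$ within $\lambda^2/(1-\lambda^2)$. The same function is obtained from the $5^L$ masks on the ray of Ref. [6], and those rays also suffice for Theorem 1(I).*

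*(ii) For every mask, the two-tap estimator of Ref. [6],*
$$g_t=-\frac{m_t-\eta\cosh^2\!r\;m_{t-1}}{\eta\sinh(2r)\,J_{\rm ss}\,e^{i\varphi_t}},$$
*satisfies*
$$\|g_t-e^{i\beta s_t}\|_\infty\le\frac{\lambda^2+\frac12\lambda\tanh r}{1-\lambda^2},\tag{4}$$
*with equality for the zero mask.*

Both residuals are $O(r^2)$. A product of $k$ such estimates, each with error at most $\epsilon$, has error at most $(1+\epsilon)^k-1$. A general polynomial readout can remove the residual altogether.

**Proposition 3 (One setting is universal).** *For any single setting $(\varphi,r)$, the polynomials in its features are dense in $C(\mathcal U)$.*

## III. Discussion

*What has been removed.* The two proofs compare as follows.

| Step | Ref. [6] | This paper |
|---|---|---|
| Expansion | Dyson grading and tail estimates | One sum over paths |
| Clause (I) | Deconvolution, base-five code, coefficient comparison as $r\to0$ | A mask average and the tail of a convergent series |
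| Clause (II) | Filter inversion, error propagation as $r\to0$, Stone–Weierstrass | Stone–Weierstrass |
| Clause (III) | Duality and an interpolation functional | The maximum principle |
| Strict containment | Separate obstruction arguments | An instance of (III) |

The main saving comes from the choice of limit. We keep $r$ fixed and lengthen the mask window. The wanted coefficient then stays constant while the remainder vanishes, so its size never has to be estimated.

*Scope.* The results concern the reduced model with noiseless features. We do not address the shot budgets, the full register or the benchmarks of Ref. [6].

## IV. Methods

*Tools.* Two textbook results are used.

- **Stone–Weierstrass.** Let $X$ be a compact Hausdorff space. A subalgebra of $C(X)$ that contains the constants, is closed under conjugation and separates points is dense.
- **Maximum principle.** If $f$ is holomorphic near the closed unit disk, then $|f(0)|\le\max_{|w|=1}|f(w)|$.

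*Values at the operating point.* The campaign point of Ref. [6] has $a=1$, $r=0.3$ and $\eta=0.40\times0.89\times0.95$. There Eq. (3) raises the gap from $3.4\times10^{-3}$ to $0.110$ for $D=1$, and from $3.7\times10^{-5}$ to $0.025$ for $D=2$.

At the same point, the sharp bound (4) is about $20.8\%$. The figure of $10.8\%$ in the original clause (II) is therefore not a bound on the two-tap estimator for all masks. It matches the grade-two estimate of Ref. [6] alone, namely $(1+x)\eta\sinh^2r/(1-x)^2$ with $x=\eta\cosh^2r$. By Proposition 3, other readouts at that setting achieve $10.8\%$, or any smaller positive error.

---

# Supplementary Information

## S1. Proof of the reachability theorem

### A. Reader's guide

Label the channels $(m,\bar m,J)$ by $h=1,-1,0$, and put $M=T(0)$. The proof uses only the following facts, all read directly from Eq. (1):
$$T(\theta)_{hh'}=M_{hh'}e^{i(h-h')\theta},\qquad M_{hh'}\ne0,\qquad\sum_{h'}|M_{hh'}|=\bar\rho<1.\tag{S1}$$

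Each $\mathcal A_D(r)$ is a closed subspace that contains the constants and is closed under conjugation. Since multiplication is continuous,
$$\mathcal A_D(r)\,\mathcal A_{D'}(r)\subseteq\mathcal A_{D+D'}(r).\tag{S2}$$

### B. Proof of the structure lemma

**(a)** By (S1), each $T(\theta)$ contracts the maximum norm by the factor $\bar\rho$. The unique bounded solution of (1) is therefore
$$v_t=\sum_{k\ge0}T(\theta_t)\cdots T(\theta_{t-k+1})\,(0,0,b)^\top .$$
Multiply out the matrices. The $m$ component of the $k$th term is a sum over paths $h_{t-k},\dots,h_t$ in $\{-1,0,1\}$ that start at $0$ and end at $1$. Each path contributes
$$b\prod_{u=t-k+1}^tM_{h_uh_{u-1}}\;e^{in\cdot\theta},\qquad n_u=h_u-h_{u-1},$$
with $n$ extended by zero. This $n$ is a walk, and $e^{in\cdot\theta}=e^{in\cdot\varphi}E_n$. For each $k$, the moduli of the contributions sum to at most $b\bar\rho^{\,k}$. Collecting equal patterns gives (2).

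Now take $t=0$ and a walk $n$ whose earliest nonzero entry is at $u_0$. A path with increments $n$ must have $h_u=h_u(n)$. Its only freedom is the number of initial steps $0\to0$, each of weight $M_{00}$. Summing over that number gives
$$c_0(n)=\frac b{1-M_{00}}\prod_{u=u_0}^0M_{h_u(n)\,h_{u-1}(n)}\ne0.\tag{S3}$$

**(b)** Fix a mask $\varphi$ and a window $I_L=\{1-L,\dots,0\}$ containing the support of $n$. Let $\psi$ range over the $3^L$ sequences that take values in $\{0,2\pi/3,4\pi/3\}$ on $I_L$ and vanish elsewhere. Writing the mask in brackets, form the linear readout
$$F_L=3^{-L}\sum_\psi e^{-in\cdot(\varphi+\psi)}\,m_0[\varphi+\psi].\tag{S4}$$

Insert (2). The average of $e^{i(n'-n)\cdot\psi}$ is $1$ if $n'\equiv n\pmod 3$ on $I_L$, and $0$ otherwise. Every walk satisfies $h_t(n')=1-\sum_{u>t}n'_u$. A surviving walk therefore has $h_t(n')\equiv h_t(n)\pmod3$ for $-L\le t\le0$. Both numbers lie in $\{-1,0,1\}$, so they are equal.

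Thus the survivors are exactly the walks that agree with $n$ on $I_L$. Apart from $n$ itself, none is supported in $I_L$. Hence
$$\|F_L-c_0(n)E_n\|_\infty\le\sum_{\operatorname{supp}n'\not\subseteq I_L}|c_0(n')|\longrightarrow0\qquad(L\to\infty),$$
because the right side is the tail of a convergent series. Divide by $c_0(n)$. ∎

### C. Proof of clause (III): a monic polynomial on an arc

Suppose $h_t(n)=D+1$. For $|\chi|\le a$, take the input with $s_u=\chi/\beta$ for $u\le t$ and $s_u=0$ for $u>t$. Put $z=e^{i\chi}$. On this input, $E_{n'}=z^{h_t(n')}$ for every pattern $n'$.

By (2), each feature at each setting becomes a linear combination of $z^{-1}$, $1$ and $z$. An order-$D$ readout $g$ becomes a combination of $z^{-D},\dots,z^D$, while $E_n=z^{D+1}$. So
$$P(z)=z^D(E_n-g)$$
is a monic polynomial of degree $N=2D+1$. On the arc $\Gamma=\{e^{i\chi}:|\chi|\le a\}$ it satisfies $|P|\le\|E_n-g\|_\infty$.

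Put $\kappa=\sin(a/2)\in(0,1)$ and
$$z(w)=\frac{1+\kappa/w}{1+\kappa w}.$$
If $|w|=1$, then $z(w)=e^{-2i\arg(1+\kappa w)}$ and $|\arg(1+\kappa w)|\le\arcsin\kappa=a/2$. Hence $z(w)\in\Gamma$.

The function $wz(w)=(w+\kappa)/(1+\kappa w)$ is holomorphic near the closed unit disk and equals $\kappa$ at $0$. Since $P$ is monic, $w^NP(z(w))$ is also holomorphic there and equals $\kappa^N$ at $0$. The maximum principle gives
$$\kappa^N\le\max_\Gamma|P|\le\|E_n-g\|_\infty .$$
This bound passes to the closure $\mathcal A_D$. Finally, each of the $N$ factors of $\delta(D,a)$ lies in $(0,\kappa)$. ∎

### D. Proof of clause (II): single-slot walks separate inputs

By (S2), $\bigcup_D\mathcal A_D(r)$ is an algebra. It contains the constants and is closed under conjugation. A pattern whose only nonzero entry is $1$ is a walk, so by Lemma 1(b) the algebra contains every $e^{i\beta s_t}$. These functions separate points because $a<\pi$. Stone–Weierstrass applies. ∎

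### E. Proof of clause (I): characters multiply

We have $E_nE_{n'}=E_{n+n'}$ and $\bar E_n=E_{-n}$. Therefore
$$\mathcal A_D\subseteq\overline{\operatorname{span}}\{E_n:n\in\mathfrak N_D\}\subseteq\mathcal A_D(r)\subseteq\mathcal A_D .$$
The first inclusion follows by multiplying the absolutely convergent series (2). The second follows from Lemma 1(b) and (S2). The third holds by definition.

Every $n\in\mathfrak N_D$ has $|q(n)|\le D$, which gives the sector containment. For strictness, take $n_{-1}=D+1$, $n_0=-(D+1)$ and all other entries zero. Then $E_n\in\mathcal V_0$, while $E_n\notin\mathcal A_D$ by (III). ∎

This completes the proof of Theorem 1.

## S2. Proofs of the complementary propositions

### A. Proof of Proposition 1

In time order, let $n$ consist of $D+1$ entries $+1$, then $D+1$ entries $-1$, then one entry $+1$. It obeys the three kernel laws, so $n\in\mathfrak N_1^{\rm law}\subseteq\mathfrak N_D^{\rm law}$. Its running charge reaches $D+1$, so (III) gives the stated distance.

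For the second claim, one direction is (I). For the other, let $E_n\in\mathcal A_D$ with $n$ supported in $\{-L,\dots,0\}$. Restrict to inputs that are constant on $t\le-L$. On a character, this merges all entries at $t\le-L$ into slot $-L$.

Merging is additive and sends walks to walks, so it preserves $\mathfrak N_D$. By (I), the restriction of $E_n$ lies in the span of the finitely many characters whose patterns belong to $\mathfrak N_D$ and are supported in $\{-L,\dots,0\}$. Distinct exponentials are linearly independent on a box, so $n\in\mathfrak N_D$. ∎

### B. Proof of Proposition 2

Let $\mu=\sup|m_t|$ and $\Delta=\sup|J_t-J_{\rm ss}|$, taken over all times and inputs. The first and third rows of (1) give $\mu\le\lambda(J_{\rm ss}+\Delta)$ and $\Delta\le\lambda\mu$. Hence
$$\frac\mu{J_{\rm ss}}\le\frac\lambda{1-\lambda^2},\qquad\frac\Delta{J_{\rm ss}}\le\frac{\lambda^2}{1-\lambda^2}.\tag{S5}$$

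**(i)** Let $k$ be the number of slots of $I_L$ before the earliest nonzero entry of $n$. The paths that survive in (S4) stay in channel $0$ during those slots and then follow $n$. By (S3), this last part contributes the factor $c_0(n)E_n/J_{\rm ss}$.

For paths that start at or before time $-L$, the earlier parts sum to $M_{00}^kJ_{-L}$. For paths that start later, they sum to $b\sum_{j<k}M_{00}^j=J_{\rm ss}(1-M_{00}^k)$. Thus
$$\frac{F_L}{c_0(n)}=E_n\left[1+M_{00}^k\,\frac{J_{-L}-J_{\rm ss}}{J_{\rm ss}}\right],$$
and (S5) gives the bound.

The ray of Ref. [6] has offsets $\psi_{-\ell}=2\pi j\,5^{-\ell-1}$ for $0\le\ell<L$, with $j=0,\dots,5^L-1$. Put $d=n'-n$. The average of $e^{id\cdot\psi}$ over the ray vanishes unless $\sum_{\ell<L}d_{-\ell}5^{-\ell-1}$ is an integer. If $d$ were nonzero on $I_L$, its earliest nonzero entry there would then be divisible by $5$. This is impossible, since $|d_t|\le4$. So the ray keeps the same walks and yields the same function $F_L$.

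**(ii)** The first row of (1) gives the identity
$$g_t=e^{i\beta s_t}\,\frac{J_{t-1}-\frac12\tanh(r)\,e^{i\theta_t}\bar m_{t-1}}{J_{\rm ss}}.$$
Now (S5) implies (4). When $\varphi=0$ and $s=0$, the solution is constant, with $J=J_{\rm ss}/(1-\lambda^2)$ and $m=-\lambda J$. This gives equality. ∎

### C. Proof of Proposition 3

By Stone–Weierstrass, it suffices to show that the sequence $(m_t)_{t\le0}$ determines $s$. Injectivity of reservoir filters is studied in general in Ref. [13]. Here we must also recover the unread channel $J$.

Write $e^{-i\theta_t}m_{t-1}=X+iY$. Then (1) reads
$$e^{-i\theta_t}m_t=\eta\,(X\cosh2r-J_{t-1}\sinh2r+iY),\qquad J_t-b=\eta\,(J_{t-1}\cosh2r-X\sinh2r).$$
Consequently,
$$(J_t-b)^2-|m_t|^2=\eta^2\big(J_{t-1}^2-|m_{t-1}|^2\big).\tag{S6}$$

Each step is a hyperbolic rotation followed by a convex combination with the vacuum $(m,J)=(0,\frac12)$. Both operations preserve the closed convex set $J\ge(\frac14+|m|^2)^{1/2}$. The bounded solution is the limit of solutions started from vacuum ever earlier, so it lies in this set.

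Suppose that $s$ and $s'$ give the same sequence $m_t$, with energies $J_t$ and $J'_t$. Subtracting the two versions of (S6) gives
$$(J_t-J'_t)(J_t+J'_t-2b)=\eta^2\big(J_{t-1}^2-J_{t-1}'^{\,2}\big).$$
Since $J_t+J'_t\ge1$ and $2b=1-\eta$, the second factor on the left is at least $\eta(J_t+J'_t)$. Therefore
$$|J_t^2-J_t'^{\,2}|\le\eta\,|J_{t-1}^2-J_{t-1}'^{\,2}|.$$
Iterating into the past and using boundedness gives $J_t=J'_t$ for all $t$.

Put $z=e^{i\theta_t}$ and $z'=e^{i\theta'_t}$. Subtracting the first rows of (1) now gives
$$(z-z')\big[(z+z')\sinh^2\!r\;\bar m_{t-1}-\sinh(2r)\,J_{t-1}\big]=0.$$
The bracket is nonzero, because $|m_{t-1}|<J_{t-1}$ and $2\sinh^2r<\sinh2r$. Hence $z=z'$, and $a<\pi$ gives $s_t=s'_t$. ∎
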